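# An Exact Depth–Distortion Law for Shallow Givens Rotations in Product Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Product quantization (PQ) indexes rotate embeddings before compressing them. Givens coordinate descent learns this rotation by adding one layer of $n/2$ disjoint plane rotations per step. We determine asymptotically how much distortion $L$ such layers can remove, when the subspace dimension is fixed, the initial rotation is uniformly random, and $\log\log n\ll L\le n^{o(1)}$. For every embedding distribution and codebook size, the global minimum over planes, angles and codebooks is the value of a convex program, up to a vanishing additive error and a factor $1+o(1)$ in $L$. The program minimizes the distortion of one subspace under a relative entropy budget of $\frac L2\log n$ per coordinate. A rotation in a learned plane is thus worth $\log n$ nats, while one in a prescribed plane is worth at most $\log L+O(1)$. For data of rank $n^{o(1)}$ and $L\gg\log n$, the same distortion is attainable from every initial rotation. These general results concern existence. For isotropic Gaussian data of rank $r\asymp L\log n$ and even subspace dimension, the optimal reduction at high bit rate is the factor $n^{-L/r}$, and a polynomial-time matching algorithm approaches it.

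## 1 Introduction

Large retrieval systems store their embeddings in compressed form. Product quantization (Jégou et al., 2011) splits the $n$ coordinates into small subspaces and runs $k$-means in each. The error depends on the coordinate system, so the embeddings are usually rotated first.

Jiang et al. (2022) learn this rotation by Givens coordinate descent (GCD). Each step selects a perfect matching of the coordinates and rotates every matched pair. The matching is random (GCD-R), greedy (GCD-G) or of maximum weight (GCD-S), and the last two perform better in their experiments. Their convergence theorem assumes geodesic convexity and does not distinguish the three rules. Two questions remain. What PQ distortion can $L$ steps reach at best? And how much is gained by learning the matchings?

### 1.1 Rotations for Product Quantization

**Dense rotations** are usually trained by alternating $k$-means with a singular value decomposition (Ge et al., 2013; Norouzi & Fleet, 2013). For Gaussian data, Liberty et al. (2026) prove that a principal component basis is optimal. These works do not restrict the number of Givens layers.

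**Random rotations** need no training and have guarantees for every input (Gao & Long, 2024). They are the zero-budget endpoint of our law.

**Structured rotations** are cheaper to store and apply. Examples are Givens networks with fixed planes (Mathieu & LeCun, 2014) and with selected planes (Rusu & Rosasco, 2019).

### 1.2 Short Products of Givens Rotations

Shalit & Chechik (2014) analyze convergence of Givens descent to stationary points. Frerix & Bruna (2019) show by counting that $o(n^2/\log n)$ Givens factors cannot approximate most orthogonal matrices. Chen et al. (2026) bound the mixing time of random Givens layers on low-dimensional frames. A quantizer does not need to approximate a particular matrix, since many rotations may serve it equally well. To our knowledge, no matching upper and lower bounds on its distortion at a given depth were known.

### 1.3 Our Contributions

- Theoretically, we find the asymptotically optimal distortion of shallow Givens rotations after a random start, for all data (Theorem 1). We also bound every method with prescribed planes (Theorem 2), and remove the random start from the upper bound for low-rank data (Theorem 3).
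- Methodologically, we show that Givens layers can run a diffusion backwards while using almost all the information contained in their matchings (Proposition 1).
- Algorithmically, we approach the optimum in polynomial time for low-rank isotropic Gaussian data at high rate. At the same depth, GCD-R gains nothing asymptotically, whatever its angles (Corollary 1).

The proof uses several earlier ideas. Algorithm 1 is a likelihood encoder (Song et al., 2016) run without replacement, and its analysis is a soft-covering argument (Wyner, 1975). The threshold $\log n$ also governs Gaussian database alignment (Dai et al., 2019). Theis et al. (2022) drive a reverse diffusion by selecting among random candidates, for image compression. Our lower bound is a selection-bias estimate in the spirit of Russo & Zou (2016). The new difficulty is that a rotation has no outside supply of candidates. The coordinates must serve as candidates for one another while all of them are being changed.

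## 2 Method

### 2.1 Revisit the PQ Objective

Let $x\in\mathbb R^n$ be a random row vector with $\mathbb E\|x\|^2=1$, such as a uniform draw from a normalized dataset, and let $\Sigma=\mathbb E\,x^\top x$. The dimension $n$ is even and divisible by the subspace dimension $s$. Norms are Euclidean or Frobenius unless marked, and logarithms are natural.

For $V\in\mathbb R^{n\times s}$, and for $R\in SO(n)$ with column blocks $R_1,\dots,R_{n/s}$, define

$$
d(V)=\inf_{\mathcal C\subset\mathbb R^s,\ |\mathcal C|\le K}\ \mathbb E_x\min_{c\in\mathcal C}\|xV-c\|^2,\qquad F(R)=\sum_b d(R_b).
$$

Thus $F(R)\in[0,1]$ is the PQ distortion with optimal codebooks of size $K$. The function $d$ is homogeneous of degree two and invariant under right multiplication by $O(s)$. The triangle inequality gives

$$
\big|\sqrt{d(V)}-\sqrt{d(V')}\big|\le\|\Sigma^{1/2}(V-V')\|. \tag{1}
$$

### 2.2 Givens Layers

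**Definition 1.** A *layer* is a product of Givens rotations in $n/2$ disjoint coordinate planes, with arbitrary angles. Let $\mathcal G_L$ be the set of products of $L$ layers, and put

$$F_L(R_0)=\min_{G\in\mathcal G_L}F(R_0G).$$

No variant of GCD can go below $F_L(R_0)$ in $L$ steps from $R_0$.

Write $\mathrm{KL}(V)$ for the relative entropy of the law of $V$ with respect to the standard Gaussian law $\gamma$ on the same space.

**Definition 2.** The *distortion at budget* $\beta\ge0$ is

$$
\mathcal D(\beta)=\inf\Big\{\tfrac1s\,\mathbb E\,d(V):\ \ \mathbb E\,VV^\top=sI_n,\ \ \mathrm{KL}(V)\le s\beta\Big\},
$$

where $V$ ranges over random $n\times s$ matrices.

This program is convex in the law of $V$. By (1) and Talagrand's inequality (Appendix A),

$$
0\le\sqrt{\mathcal D(0)}-\sqrt{\mathcal D(\beta)}\le\sqrt{2\beta\|\Sigma\|_{\rm op}}. \tag{2}
$$

So a constant gain requires some direction to carry a share $\Omega(1/\beta)$ of the variance.

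### 2.3 Randomized Matching Algorithm

The basic step pairs independent samples so that the pairs follow a prescribed dependent law. Let $\pi$ be a law with marginals $\alpha,\alpha'$ and density $\varphi$ with respect to $\alpha\otimes\alpha'$. Call $\pi$ *$(M,\eta)$-bounded* if $\pi\le M\,\alpha\otimes\alpha'+\omega$ for a measure $\omega$ of mass at most $\eta$.

> **Algorithm 1.** Randomized greedy matching.
>
> **Input:** samples $A_1,\dots,A_q$ and $B_1,\dots,B_q$.
>
> Start with $S=\{1,\dots,q\}$. For $j=1,\dots,q$:
> 1. Let $w(b)=|S|^{-1}\sum_{i\in S}\varphi(A_i,b)$.
> 2. With probability $\min\{1,w(B_j)\}$, set $B_j'=B_j$. Otherwise draw $B'_j$ from the law proportional to $(w-1)_+\alpha'$.
> 3. Choose $\sigma(j)=i\in S$ with probability proportional to $\varphi(A_i,B'_j)$, and remove $i$ from $S$.

**Lemma 1.** *Let $\pi$ be $(M,\eta)$-bounded, and let all $A_i\sim\alpha$ and $B_j\sim\alpha'$ be independent. Then the pairs $(A_i,B'_{\sigma^{-1}(i)})$ are i.i.d. with law $\pi$ and are independent of $\sigma$. The expected fraction of $j$ with $B'_j\ne B_j$ is at most $\eta+\sqrt{M/q}$.*

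*Proof.* Condition on all $A_i$ and on the earlier rounds. Step 2 is the maximal coupling of $\alpha'$ with $w\alpha'$. Hence $\sigma(j)$ is uniform in $S$, and given $\sigma(j)=i$, the law of $B'_j$ is $\pi(\cdot\mid A_i)$. This proves the first claim, and shows that $S$ is independent of the $A_i$.

Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1=\min\{\varphi,M\}$. Then $\iint\varphi_1^2\le M$ and $\iint\varphi_2\le\eta$. When $|S|=k$, a variance bound for the $\varphi_1$ part gives

$$\Pr(B'_j\ne B_j)=\tfrac12\,\mathbb E\!\int|w-1|\,d\alpha'\le\tfrac12\sqrt{M/k}+\eta.$$

Average over $k=1,\dots,q$. ∎

Step 2 is not a rotation. We therefore run the algorithm on a *shadow copy* of the data, and apply only the resulting rotations to the true data. Rotations are isometries, so the two copies differ by at most the sum of the norms of the corrections.

### 2.4 Complexity Analysis

We now count the layers needed to turn Gaussian columns into a prescribed law. For $U\sim\mu$, let $\mu_t$ be the law of $e^{-t}U+\sqrt{1-e^{-2t}}\,g$, where $g$ is an independent standard Gaussian. A law on $\mathbb R^{r\times s}$ is *isotropic* if it is right $O(s)$-invariant and $\mathbb E\,UU^\top=sI_r$.

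**Proposition 1.** *Fix $s$ and $\varepsilon\in(0,1/4)$. There are $\delta,C>0$ such that the following holds for $n\ge C$. Suppose that $\max\{rs,\log n\}\le\Lambda\le n^\delta$, and that $\mu$ is isotropic and supported on $\|U\|\le2\Lambda^2$. Then one can couple a standard Gaussian matrix $\Gamma\in\mathbb R^{r\times n}$, a matrix $Y$ with i.i.d. blocks of law $\mu_\varepsilon$, and a product $G$ of at most*

$$\frac{2\,\mathrm{KL}(\mu_\varepsilon)}{(1-\varepsilon)^2\,s\log n}+C\log\Lambda$$

*layers, so that $\mathbb E\|\Gamma G-Y\|^2\le Cn/\Lambda^2$.*

The idea is as follows. Rotating two independent non-Gaussian columns makes each more Gaussian and makes them dependent. We choose the angle so that their mutual information is just below $\log n$. Algorithm 1 finds pairs with this dependence among independent columns, and the inverse rotation then undoes the step. A Hadamard transform within groups of columns makes every pair require nearly the same information.

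### 2.5 Convergence Analysis

Fix $s$ and $\varepsilon\in(0,1)$. There are $\delta,C>0$, depending only on $s$ and $\varepsilon$, such that the next three theorems hold for all $n\ge C$, every law of $x$ and every $K$. Proofs are in the appendices.

**Theorem 1.** *Let $C\log\log n\le L\le n^\delta$, and let $R_0$ be uniform on $SO(n)$. With probability at least $1-e^{-\delta n}$,*

$$
\mathcal D\Big((1+\varepsilon)\tfrac L2\log n\Big)-\varepsilon\ \le\ F_L(R_0)\ \le\ \mathcal D\Big((1-\varepsilon)\tfrac L2\log n\Big)+\varepsilon .
$$

**Theorem 2.** *Let $1\le L\le n^\delta$ and let $R_0$ be uniform. Suppose the $L$ matchings are chosen independently of $R_0$. With probability at least $1-e^{-\delta n}$, every choice of angles has distortion at least $\mathcal D\big(\frac L2\log(CL)\big)-\varepsilon$.*

This covers GCD-R with any learning rate, and all networks with a fixed wiring.

**Theorem 3.** *If $\operatorname{rank}\Sigma\le n^\delta$ and $L\ge C\log n$, the upper bound of Theorem 1 holds for every $R_0$, including the identity.*

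## 3 Gaussian Embeddings

For Gaussian data the law can be evaluated. Let $q_K(S)$ be the optimal $K$-point distortion of $N(0,S)$ in $\mathbb R^s$, and define

$$
\Phi_K(b)=\inf\Big\{\tfrac1s\,\mathbb E\,q_K(S):\ \ \mathbb E\operatorname{tr}S=s,\ \ -\mathbb E\log\det S\le sb\Big\}
$$

over random positive definite $s\times s$ matrices. For even $s$, let $S_b$ be diagonal, with half its entries $1+\kappa$ and half $1-\kappa$, where $1-\kappa^2=e^{-2b}$.

**Corollary 1.** *Fix $K$ and an even $s$. Let $x$ be a centered isotropic Gaussian on an $r$-dimensional subspace, and let $R_0$ be uniform. Suppose that $L=n^{o(1)}$, $L/\log\log n\to\infty$ and $L\log n/r\to b\in(0,\infty)$.*

1. *In probability, $F(R_0)\to\Phi_K(0)$ and $F_L(R_0)\to\Phi_K(b)$.*
2. *If the matchings are independent of $R_0$, the minimum over all angles tends in probability to $\Phi_K(0)$.*
3. *For each $\varepsilon\in(0,1)$, given the subspace, one can compute $G\in\mathcal G_L$ in $O(n^2r)$ expected operations per layer so that $\limsup\mathbb E\,F(R_0G)\le q_K(S_{(1-\varepsilon)b})/s$.*
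4. *As $K\to\infty$, both $\Phi_K(b)/\Phi_K(0)$ and $q_K(S_b)/(s\Phi_K(0))$ tend to $e^{-b}$.*

At high rate, $L$ layers with learned planes therefore multiply the distortion by $n^{-L/r}$, and no choice of layers does asymptotically better.

## 4 Conclusion

After a random start, the best PQ distortion of a shallow Givens rotation is governed by relative entropy, at a price of $\log n$ nats per plane rotation. Almost all of this comes from the choice of planes. We do not prove that GCD-G or GCD-S themselves follow the optimal curve, or that the general construction is efficient. The exact law at polynomial depth also remains open. By (2), data with a flat spectrum gain nothing at the depths treated here.

## References

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Q. Chen, M. Qin, F. Song, P. Yao, M. Zhao. Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999, 2026.

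O. E. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

T. Frerix, J. Bruna. Approximating orthogonal matrices with effective Givens factorization. *ICML*, 2019.

J. Gao, C. Long. RaBitQ: quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. *SIGMOD*, 2024.

T. Ge, K. He, Q. Ke, J. Sun. Optimized product quantization for approximate nearest neighbor search. *CVPR*, 2013.

S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

Y. Jiang, H. Zhang, Y. Qiu, Y. Xiao, B. Long, W.-Y. Yang. Givens coordinate descent methods for rotation matrix learning in trainable embedding indexes. *ICLR*, 2022.

E. Liberty, A. Padaki, A. Ingber. Provably near-optimal PQ in the extended Zador model. arXiv:2611.31579, 2026.

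M. Mathieu, Y. LeCun. Fast approximation of rotations and Hessians matrices. arXiv:1404.7195, 2014.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

M. Norouzi, D. Fleet. Cartesian k-means. *CVPR*, 2013.

D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

C. Rusu, L. Rosasco. Fast approximation of orthogonal matrices and application to PCA. arXiv:1907.08697, 2019.

U. Shalit, G. Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. *ICML*, 2014.

E. C. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 2016.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

L. Theis, T. Salimans, M. Hoffman, F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.

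A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 1987.

## Appendix A. Proof of Proposition 1

Constants $c,C$ may depend on $s$ and $\varepsilon$, and $n$ is large. We use three published tools.

- **Gaussian inequalities** (Talagrand, 1996; Bakry et al., 2014). One has $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu)$. Let $\mathcal J(t)=\mathbb E_{\mu_t}\|\nabla\log(d\mu_t/d\gamma)\|^2$. Then $\frac d{dt}\mathrm{KL}(\mu_t)=-\mathcal J(t)$, $\ \mathcal J(t+\tau)\le e^{-2\tau}\mathcal J(t)$, and $2\,\mathrm{KL}(\mu_t)\le\mathcal J(t)$.
- **Gaussian coupling** (Zaitsev, 1987, with Strassen's theorem). Consider a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $a$. For each $z>0$, it can be coupled with a centered Gaussian of the same covariance so that their distance exceeds $z$ with probability at most $Ck^3e^{-z/(Ck^3a)}$.
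- **Concentration** (Meckes, 2019). A 1-Lipschitz function of a uniform element of $SO(k)$ differs from its mean by more than $z$ with probability at most $2e^{-ckz^2}$.

### A.1 The Score

Fix $t\ge\varepsilon$ and let $\ell=\log(d\mu_t/d\gamma)$. This function is the sum of $-\|U\|^2/(2(e^{2t}-1))$ and the log-Laplace transform of a measure supported in a ball of radius $C\Lambda^2$. Hence $\|\nabla\ell(U)\|\le C(\Lambda^2+\|U\|)$, the second and third derivatives are bounded by $C\Lambda^4$ and $C\Lambda^6$, and $\nabla^2\ell\succeq-I/(2\varepsilon)$.

Let $U\sim\mu_t$. Let $v$ be one of its columns, and let $u=\nabla_v\ell(U)$ and $J=\mathbb E\,uu^\top$. By isotropy, the law of $(v,u)$ is symmetric and does not depend on the column, and $\mathbb E\,vv^\top=I_r$. Integration by parts gives

$$
\mathbb E\,uv^\top=0,\qquad \mathbb E\,\nabla_v^2\ell=-J,\qquad J\preceq I/(2\varepsilon),\qquad \operatorname{tr}J=\mathcal J(t)/s. \tag{3}
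$$

### A.2 One Matching

Let $m$ be the power of two in $[\Lambda^{24},2\Lambda^{24})$. Let $H$ be the $m\times m$ Kronecker power of the $45^\circ$ rotation. It has entries $\pm m^{-1/2}$ and is a product of $\log_2m$ layers.

Take independent $U^1,\dots,U^m\sim\mu_t$, and let $\rho_t$ be the joint law of the $m$ blocks $\sum_aH_{ak}U^a$. Call such an $r\times ms$ array a *group*, and call its columns *slots*. All slots have the same symmetric law $\lambda$.

Fix a slot and write it as $\xi=\sum_aH_{ak}v^a$. Put $\zeta=\sum_aH_{ak}u^a$. Discarding summands with $\|U^a\|>3\Lambda^2$ changes these sums with probability at most $e^{-\Lambda^2}$, and changes their covariance by at most $e^{-\Lambda^2}$. The truncated summands are centered and bounded by $C\Lambda^{-10}$. Gaussian coupling and (3) therefore give a vector $(\xi^*,\zeta^*)\sim N(0,I_r)\otimes N(0,J)$ such that

$$
\|(\xi,\zeta)-(\xi^*,\zeta^*)\|\le2\Lambda^{-5},\qquad\|(\xi^*,\zeta^*)\|\le\Lambda, \tag{4}
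$$

except with probability $Ce^{-\Lambda}\le C/n$. Since $\mathbb E\|\xi\|^4\le C\Lambda^8$, it follows that $W_2(\lambda,\gamma)\le C\Lambda^{-5}$.

Define a step length $\tau$ and an angle $\theta$ by

$$
\tau=\min\Big\{\varepsilon,\ \frac{(1-\varepsilon)s\log n}{2\mathcal J(t)}\Big\},\qquad\cos\theta=e^{-\tau}. \tag{5}
$$

For two groups with $j$th slots $\xi,\xi'$, let $T_j$ be the Givens rotation

$$(\xi,\xi')\mapsto(\xi\cos\theta+\xi'\sin\theta,\ \ \xi'\cos\theta-\xi\sin\theta).$$

Let $P_j$ be the Markov kernel on one group that replaces its $j$th slot $\xi$ by $\xi\cos\theta+\xi'\sin\theta$, with an independent $\xi'\sim\lambda$. Put $\rho^{(j)}=\rho_tP_1\cdots P_j$.

**Lemma 2.** *The image $\pi_j$ of $\rho^{(j-1)}\otimes\rho^{(j-1)}$ under $T_j$ has both marginals $\rho^{(j)}$, and it is $(n^{1-\varepsilon/4},n^{-c})$-bounded.*

*Proof.* Under $\rho^{(j-1)}$, slot $j$ still has the symmetric law $\lambda$. This gives the marginals.

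Let $\pi$ be the image of $\rho_t\otimes\rho_t$ under $T_j$. Its marginals are both $\alpha=\rho_tP_j$. The kernels $P_1,\dots,P_{j-1}$ act on other slots. Applying them independently to both groups takes $\pi$ to $\pi_j$, and takes $\alpha\otimes\alpha$ to $\rho^{(j)}\otimes\rho^{(j)}$. It therefore suffices to bound $\pi$.

Draw two groups from $\rho_t\otimes\rho_t$, and let $\Delta,\Delta'$ be the changes that $T_j$ makes to their slots. In the original basis, each $v^a$ changes by $H_{ak}\Delta$. Taylor's formula shows that $\sum_a\ell(U^a)$ changes by

$$
\langle\zeta,\Delta\rangle+\tfrac12\Delta^\top\Big(\frac1m\sum_a\nabla_v^2\ell(U^a)\Big)\Delta+O\big(\Lambda^6\|\Delta\|^3/\sqrt m\big).
$$

By entrywise Hoeffding bounds, the averaged Hessian is within $\Lambda^{-6}$ of $-J$ in operator norm, except with probability $e^{-\Lambda}$. On the event (4) for both groups, $\|\Delta\|,\|\Delta'\|\le C\Lambda$.

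The map $T_j$ preserves the Gaussian measure. Hence, outside an event of probability $C/n$, the value of $\log\frac{d\pi}{d(\rho_t\otimes\rho_t)}$ at the rotated point is within 1 of

$$
X=Q-\langle\zeta^*,\Delta^*\rangle-\langle\zeta'^*,\Delta'^*\rangle,\qquad Q=\tfrac12\big(\Delta^{*\top}J\Delta^*+\Delta'^{*\top}J\Delta'^*\big).
$$

Here $\Delta^*,\Delta'^*$ are computed from $\xi^*,\xi'^*$. They are independent, with law $N(0,2(1-\cos\theta)I_r)$.

By (3) and (5), $Q=\sum_ia_ig_i^2$ for independent standard normals $g_i$, with $0\le a_i\le\frac12$ and $\sum_i a_i\le(1-\varepsilon)\log n$. Given $Q$, the law of $X$ is $N(Q,2Q)$. For $h=\varepsilon/16$,

$$
\mathbb E\,e^{hX}=\prod_i\big(1-2(h+h^2)a_i\big)^{-1/2}\le n^{h(1+3h)(1-\varepsilon)}.
$$

Thus $\Pr\big(X>(1-\varepsilon/2)\log n\big)\le n^{-\varepsilon^2/64}$.

Finally, Markov's inequality gives $\alpha\{d\rho_t/d\alpha>n^{\varepsilon/10}\}\le n^{-\varepsilon/10}$. Therefore

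$$\frac{d\pi}{d(\alpha\otimes\alpha)}\le e\,n^{1-\varepsilon/2+\varepsilon/5}\le n^{1-\varepsilon/4}$$

outside a set of $\pi$-measure $n^{-c}$. ∎

### A.3 The Circuit

**Depth.** Set $t_0=\varepsilon$ and $t_{i+1}=t_i+\tau_i$, with $\tau_i$ given by (5). Stop at the first index $T$ with $\mathcal J(t_T)\le\Lambda^{-2}$.

Since $\mathcal J(t_0)\le C\Lambda$, at most $C\log\Lambda$ steps have $\mathcal J(t_{i+1})<(1-\varepsilon)\mathcal J(t_i)$. Every other step has $\tau_i<\varepsilon$, because $e^{-2\varepsilon}<1-\varepsilon$. It lowers the relative entropy by at least $\tau_i\mathcal J(t_{i+1})\ge\frac12(1-\varepsilon)^2s\log n$. So $T+\log_2m$ satisfies the claimed depth bound, and $T\le C\Lambda$.

**Construction.** Split the columns of $\Gamma$ into $q=\lfloor n/(2ms)\rfloor$ left groups, $q$ right groups, and fewer than $2m$ unused blocks. Start the shadow at $\Gamma$. Since $W_2(\mu_{t_T},\gamma)\le\Lambda^{-1}$, we can correct it to have independent groups of law $\rho_{t_T}$. The cost in $L^2$ is at most $\sqrt n/\Lambda$.

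For $i=T-1,\dots,0$, use the notation of A.2 with $t=t_i$. The shadow groups are independent with law $\rho_{t+\tau}$. Proceed in two steps.

1. The law $\rho_{t+\tau}$ is obtained from $\rho_t$ exactly as $\rho^{(ms)}$ is, with Gaussian noise in place of $\lambda$. Correct the groups independently to law $\rho^{(ms)}$, at cost $C\sqrt n\,\Lambda^{-5}$.
2. For $j=ms,\dots,1$, run Algorithm 1 on the left and right groups with law $\pi_j$, and apply $T_j^{-1}$ to each matched pair. By Lemma 1, the groups are then independent with law $\rho^{(j-1)}$.

Different values of $j$ use disjoint columns, so all rotations in step 2 form **one layer**. After the last layer, undo $H$ in every group. The shadow now has independent blocks of law $\mu_\varepsilon$. Replace the unused blocks by fresh samples from $\mu_\varepsilon$ to obtain $Y$, at cost $C\sqrt{m\Lambda}$.

**Error.** For small $\delta$ we have $q\ge n^{1-\varepsilon/8}$. By Lemmas 1 and 2, each call of Algorithm 1 changes an expected fraction at most $n^{-c}$ of the groups, with $c$ independent of $\delta$. A group has fourth moment at most $Cm^2\Lambda^8$. By Cauchy–Schwarz, one call costs at most $C\sqrt n\,\Lambda^2n^{-c/4}$.

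There are $Tms\le C\Lambda^{25}$ calls. For small enough $\delta$, all costs together are at most $C\sqrt n/\Lambda$. The true array $\Gamma G$ receives the same rotations and no corrections, which proves the proposition. ∎

## Appendix B. Convergence Results

All $o(1)$ terms are uniform in $x$, $K$ and the allowed $L$. We may assume that $\Sigma$ is diagonal with decreasing entries. By (1), $\sqrt{F_L(R_0)}$ is 1-Lipschitz in $R_0$, and so is its analogue with fixed matchings. By concentration, it suffices to prove Theorems 1 and 2 in expectation, with additive error $\varepsilon/2$.

Rounding the angles gives, for $0<a<1$, an $a$-net $\mathcal N_a\subset\mathcal G_L$ in operator norm with

$$
\log|\mathcal N_a|\le\tfrac{nL}2\log(5nL/a). \tag{6}
$$

The factor $n$ inside the logarithm accounts for the at most $n^{n/2}$ matchings per layer. It is absent when the matchings are fixed.

### B.1 Reduction to the Leading Directions

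Let $r=\lceil L\log^2n\rceil$, and take $\delta\le1/10$. Call the first $r$ rows of a matrix its *head* and the rest its *tail*. The tail eigenvalues of $\Sigma$ are at most $1/r$. For $U\in\mathbb R^{r\times s}$ and $Y\in\mathbb R^{r\times n}$, put

$$
\bar d(U)=\mathbb E_g\,d\begin{pmatrix}U\\ g\end{pmatrix},\qquad f(Y)=\Big(\frac1n\sum_b\bar d(Y_b)\Big)^{1/2},
$$

with $g$ standard Gaussian. The function $\bar d$ inherits (1), so $f$ is $n^{-1/2}$-Lipschitz. Define $\bar{\mathcal D}$ as in Definition 2, using $\bar d$ and $r\times s$ matrices.

**Lemma 3.**

(a) *A uniform $R_0$ can be coupled with a standard Gaussian $\Gamma\in\mathbb R^{r\times n}$ so that $\sup_{G\in\mathcal G_L}|\sqrt{F(R_0G)}-f(\Gamma G)|$ is $o(1)$ in $L^2$.*

(b) $0\le\sqrt{\bar{\mathcal D}(\beta)}-\sqrt{\mathcal D(\beta)}\le\sqrt{2\beta/r}$.

*Proof.* (a) Let $E$ be the head of $R_0$. Given $E$, the tail is a fixed completion multiplied on the left by a uniform element of $SO(n-r)$. For fixed $G$, the function $\sqrt{F(R_0G)}$ is $r^{-1/2}$-Lipschitz in this element. It is also 1-Lipschitz in $G$ for the operator norm. Concentration and a union bound over $\mathcal N_{1/n}$ show that

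$$
\sup_G\Big|\sqrt{F(R_0G)}-\sqrt{\mathbb E[F(R_0G)\mid E]}\Big|
$$

has $L^2$ norm $O\big(\sqrt{L\log n/r}\big)=o(1)$.

Let $E_b$ be a block of $EG$. Given $E$, the corresponding tail block of $\sqrt nR_0G$ has the law of $\sqrt n\,O(I-E_b^\top E_b)^{1/2}$, where $O$ is a uniform $(n-r)\times s$ isometry. A Gaussian tail can be written as $OW_s^{1/2}$, where $W_s$ is an independent Wishart matrix with $n-r$ degrees of freedom. In the norm of (1), the mean squared distance between these two tails is at most $C(\|E_b\|^2+1/n)$. Since $\sum_b\|E_b\|^2=r$,

$$
\Big|\sqrt{\mathbb E[F(R_0G)\mid E]}-f(\sqrt nEG)\Big|\le C\sqrt{r/n}.
$$

Finally, take $\Gamma=W^{1/2}E$, where $W$ is an independent $r\times r$ Wishart matrix with $n$ degrees of freedom. Then $\Gamma$ is standard Gaussian and

$$\mathbb E\|\Gamma-\sqrt nE\|^2\le r(r+1)=o(n). \tag{7}$$

(b) Appending an independent Gaussian tail gives the first inequality. Conversely, let $V$ be feasible for $\mathcal D(\beta)$. Its head is feasible for $\bar{\mathcal D}(\beta)$. Apply the chain rule, and then Talagrand's inequality conditionally on the head. This couples the tail with a Gaussian independent of the head, at mean squared distance at most $2s\beta$. Now use (1). ∎

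### B.2 The Lower Bounds in Theorems 1 and 2

Let $G(\Gamma)$ minimize $f(\Gamma G)$ over $\mathcal N_a$, and put $Y=\Gamma G(\Gamma)$. For each fixed $G$, the matrix $\Gamma G$ is Gaussian. So the law of $Y$ is at most $|\mathcal N_a|\gamma$, and $\mathrm{KL}(Y)\le\log|\mathcal N_a|$.

Let $U$ be a uniformly chosen block of $Y$. Relative entropy to a product measure is superadditive and convex, and $YY^\top=\Gamma\Gamma^\top$. Hence

$$
\mathrm{KL}(U)\le\tfrac sn\log|\mathcal N_a|,\qquad\mathbb E\,UU^\top=sI_r,
$$

and so $\mathbb E f(Y)^2\ge\bar{\mathcal D}(n^{-1}\log|\mathcal N_a|)$. Lemma 3 gives

$$
\sqrt{\mathbb E\,F_L(R_0)}\ge\sqrt{\mathcal D(n^{-1}\log|\mathcal N_a|)}-a-o(1).
$$

Take $a=\varepsilon/8$ and $\delta<\varepsilon$, and use (6). The net for fixed matchings gives Theorem 2 in the same way. ∎

### B.3 The Upper Bound in Theorem 1

**Lemma 4.** *Fix $t>0$, and let $\Lambda\ge rs$ tend to infinity. For every isotropic $\mu$ there is an isotropic $\mu'$, supported on $\|U\|\le2\Lambda^2$, with*

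$$
\mathrm{KL}(\mu'_t)\le\mathrm{KL}(\mu)+o(1),\qquad
\Big(\tfrac1s\mathbb E_{\mu'_t}\bar d\Big)^{1/2}\le\Big(\tfrac1s\mathbb E_\mu\bar d\Big)^{1/2}+\sqrt{2t}+o(1).
$$

*Proof.* Split $\mu=\mu^{\rm in}+\mu^{\rm out}$ at radius $\Lambda^2$. Let $\tilde\mu$ be the image of $\Lambda^{-4}\|U\|^2\mu^{\rm out}$ under $U\mapsto\Lambda^2U/\|U\|$. The masses $w$ of $\mu^{\rm out}$ and $\tilde w$ of $\tilde\mu$ satisfy $w\le\tilde w\le\Lambda^{-3}$. The two measures give the same integral to every function homogeneous of degree two.

Put $Z=1-w+\tilde w$, and let $\mu'$ be $(\mu^{\rm in}+\tilde\mu)/Z$ dilated by $\sqrt Z$. It is isotropic and has the required support.

Let $d_0(U)$ be the value of $d$ with head $U$ and zero tail. It is homogeneous of degree two, $\mathbb E_\mu d_0\le s$, and $|\sqrt{\bar d}-\sqrt{d_0}|\le\sqrt s$. Thus the integrals of $\bar d$ against $\mu^{\rm out}$ and $\tilde\mu$ differ by $O(\sqrt{\tilde w})$. It follows that $\mathbb E_{\mu'}\bar d=\mathbb E_\mu\bar d+o(1)$. Passing from $\mu'$ to $\mu'_t$ costs at most $\sqrt{2t}$, by (1).

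For the entropy, let $\nu=1-e^{-2t}$, and let $\mathcal I(\mu)$ be the mutual information between $U\sim\mu$ and $e^{-t}U+\sqrt\nu\,g$. For isotropic laws, $\mathrm{KL}(\mu_t)=\frac{rs}2\log(1/\nu)-\mathcal I(\mu)$. In particular $\mathcal I(\mu)=O(\Lambda)$.

Put $\mathcal I_0=(1-w)\,\mathcal I\big(\mu^{\rm in}/(1-w)\big)$. Mutual information is concave in the input law and increases under dilation, so $\mathcal I(\mu')\ge\mathcal I_0/Z$. Conditioning on the split and using the Gaussian capacity bound gives

$$
\mathcal I(\mu)\le\mathcal I_0+\tfrac{wrs}2\log\big(1+\tfrac1{w\nu}\big)+h_2(w)=\mathcal I_0+o(1),
$$

where $h_2$ is binary entropy. Hence $\mathrm{KL}(\mu'_t)\le\mathrm{KL}(\mu_t)+o(1)\le\mathrm{KL}(\mu)+o(1)$. ∎

Now let $\beta=(1-\varepsilon)\frac L2\log n$, and take a law within $o(1)$ of the optimum for $\bar{\mathcal D}(\beta)$. Averaging it over $O(s)$ makes it isotropic and increases neither its distortion nor its relative entropy.

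Apply Lemma 4 with $t=\varepsilon^2/100$ and $\Lambda=rs$. Then apply Proposition 1 with $t$ in place of $\varepsilon$. The depth is at most

$$
\frac{1-\varepsilon}{(1-t)^2}\,L+O(\log L+\log\log n),
$$

which is at most $L$ when $L\ge C\log\log n$. The Lipschitz bound on $f$ and Lemma 3 give

$$\sqrt{\mathbb E\,F_L(R_0)}\le\sqrt{\mathcal D(\beta)}+\sqrt{2t}+o(1).$$

Since $\mathcal D\le1$, this proves Theorem 1. ∎

### B.4 Proof of Theorem 3

Now let $r=\operatorname{rank}\Sigma$, so that the tail is irrelevant and $\bar{\mathcal D}=\mathcal D$. Put $\Lambda=\max\{rs,\log n\}$, and take $m$ as in A.2.

Coordinate sign changes are free: they can be commuted to the end of a circuit, where they do not affect $F$. A permutation is a product of two involutions, so it costs two layers up to signs. We prepare the columns $v_i$ of the head of $\sqrt nR_0$ in $O(\log n)$ layers.

1. Choose $n/2<2^k\le n$. Apply random signs and a Hadamard transform to the first $2^k$ columns, and then do the same to the last $2^k$. By Hoeffding's inequality, some choice of signs makes every entry $O(\sqrt{\log n})$. Fix that choice.
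2. Permute the columns randomly and form groups of $m$. The average of $v_iv_i^\top$ over all columns is $I_r$. By Hoeffding's inequality without replacement, some permutation puts every group average within $\Lambda^{-8}$ of $I_r$ in operator norm. Fix that permutation.
3. Apply fresh random signs, followed by $H$, in each group.

By Gaussian coupling, each resulting column has $W_2$-distance $O(\Lambda^{-5})$ from $\gamma$. Columns in different groups are independent.

Form $m$ pools, the $j$th consisting of the $j$th column of each group. Discard $O(ms)$ columns so that the pool size $n'$ is divisible by $2s$. The discarded columns contribute $O(m^2\Lambda^2/n)=o(1)$ to the distortion. Each pool can separately be coupled with a Gaussian matrix, with root mean squared error $O(\Lambda^{-5})$ per column.

Apply Lemma 4 and Proposition 1 to all pools in parallel, as in B.3, and permute the resulting blocks into place. Since $\log n'\ge(1-25\delta)\log n$, the total depth is at most $L$ for small $\delta$ and large $C$. The expected distortion is at most $\mathcal D(\beta)+\varepsilon$, so some realization meets this bound. ∎

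## Appendix C. Proof of Corollary 1

Here $d(V)=q_K(S)$, where $S=U^\top U/r$ and $U$ consists of the first $r$ rows of $V$. The function $q_K$ is continuous, monotone and homogeneous of degree one. Put $I(S)=\operatorname{tr}S-s-\log\det S\ge0$.

**Parts 1 and 2.** Suppose $S$ is feasible for $\Phi_K(b)$, and take $U=gS^{1/2}$ with an independent Gaussian $g$. Then $\mathbb E\,UU^\top=sI_r$ and $\mathrm{KL}(U)\le\frac r2\mathbb E\,I(S)\le rsb/2$. Since $g^\top g/r\to I_s$ in mean, $\limsup\mathcal D(rb/2)\le\Phi_K(b)$.

Conversely, under $\gamma$ the matrix $S$ has the Wishart density $c_r\det(S)^{-(s+1)/2}e^{-rI(S)/2}$, where $\log c_r=O(\log r)$ by Stirling's formula. For fixed $a\in(0,1)$, it follows that

$$\mathbb E_\gamma\, e^{(1-a)rI(S)/2}=c_r/c_{ar}=e^{o(r)}.$$

The variational formula for relative entropy gives $\mathrm{KL}(U)\ge(1-a)\frac r2\mathbb E\,I(S)-o(r)$ for every law of $U$.

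The function $\Phi_K$ is convex, and hence continuous on $(0,\infty)$. Thus $\mathcal D(rb/2)\to\Phi_K(b)$. Also $\mathcal D(0)\to q_K(I_s)/s=\Phi_K(0)$, and $F(R_0)$ has the same limit by (7) and concentration. Theorem 1 now gives part 1. Part 2 follows from Theorem 2 and (2), because $\|\Sigma\|_{\rm op}=1/r$ and $L\log L=o(r)$.

**Part 3.** Start a shadow at the matrix $\Gamma$ of (7). Call half the columns of each block *hot* and the others *cold*. Define $\varrho,\kappa_j\ge0$ by

$$1-\varrho^2=n^{-2(1-\varepsilon)/r},\qquad 1-\kappa_j^2=(1-\varrho^2)^j.$$

We maintain that after $j$ layers the shadow columns are independent, with law $N(0,(1+\kappa_j)I_r)$ if hot and $N(0,(1-\kappa_j)I_r)$ if cold.

Run Algorithm 1 with the Gaussian coupling $\pi$ of these two laws that has correlation $\varrho$ in each row. Its $2\times2$ covariance has trace 2 and determinant $1-\kappa_{j+1}^2$. One Givens rotation per pair diagonalizes it and restores the invariant.

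Under $\pi$, the variable $\log\varphi$ has the law of $(1-\varepsilon)\log n+\frac\varrho2\sum_{i\le r}(g_i^2-g_i'^2)$, with independent standard normals $g_i,g_i'$. For $0<h<1$, the second term has moment generating function

$$(1-h^2\varrho^2)^{-r/2}\le(1-\varrho^2)^{-h^2r/2}\le n^{h^2}.$$

Taking $h=\varepsilon/4$ shows that $\pi$ is $(n^{1-\varepsilon/2},n^{-\varepsilon^2/16})$-bounded. As in A.3, all corrections together cost $O(L\sqrt{nr}\,n^{-c})=o(\sqrt n)$. Since $1-\kappa_L^2\to e^{-2(1-\varepsilon)b}$, the distortion bound follows.

Each evaluation of $w$ takes $O(nr)$ operations. To implement step 2 of Algorithm 1, sample from the mixture $w\alpha'$ and accept with probability $(1-1/w)_+$. The acceptance probability equals the probability that a replacement is needed. The expected number of trials per round is therefore at most one, which gives $O(n^2r)$ operations per layer.

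**Part 4.** Zador's theorem (Graf & Luschgy, 2000) gives $q_K(S)/q_K(I_s)\to y(S):=\det(S)^{1/s}$ as $K\to\infty$. By monotonicity and homogeneity, the convergence is uniform on compact sets of positive definite matrices. Taking $S=S_b$ proves the second limit, and the upper bound in the first.

For the lower bound, let $S$ be feasible for $\Phi_K(b)$. Then $\mathbb E\,y\le1$ and $\mathbb E\log y\ge-b$. The set $\mathcal E=\{I(S)\le A\}$ is compact, and $\eta:=\Pr(\mathcal E^c)\le sb/A$. Jensen's inequality gives $\mathbb E[\log y;\mathcal E^c]\le\eta\log(1/\eta)$. Using $y\ge e^{-b}(1+b+\log y)$, we obtain

$$
\mathbb E[y;\mathcal E]\ge e^{-b}\big(1-(1+b)\eta-\eta\log(1/\eta)\big).
$$

Let $K\to\infty$ and then $A\to\infty$. ∎
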